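# Asymptotically Minimax Robust Quickest Change Diagnosis with Arbitrary Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection and isolation of a change is studied when the pre-change and post-change distributions are known only to lie in given sets. Let $\gamma$ be the required mean time to false alarm or false isolation. With no assumption on the sets, we prove that the minimax delay divided by $\log\gamma$ has a limit $1/I_*$. We identify $I_*$ and attain it with a recursive block algorithm. If $I_*=0$, the minimax delay is of order $\gamma$. We also solve a stricter problem in which errors are controlled at every change-time. For compact sets, finite unions of dominated convex sets, and arbitrary subsets of an exponential family, the two problems have the same explicit constant.

## I. Introduction

A change diagnosis procedure must raise an alarm soon after the distribution of its observations changes, and must name which of $J$ types of change took place. In the robust problem posed by Molloy [1], the distribution before the change and the distribution of each type are known only to belong to uncertainty sets. In this paper, we determine the first-order minimax delay of that problem without placing any condition on the sets.

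The underlying criterion is due to Nikiforov [2], who extended Lorden's detection criterion [3] to include isolation. For known distributions it is met asymptotically by the matrix cumulative sum (CUSUM) algorithm of Oskiper and Poor [4]. Criteria that also penalise false isolation after a late change were studied in [5]–[7]. Building on robust detection results [8], [9], Molloy [1, Theorem 3] obtained a robust matrix CUSUM algorithm under a condition called dual stochastic boundedness. This condition requires least favourable distributions, and one likelihood ratio that separates each pair of sets. It already fails for a Gaussian mean shift of unknown sign. Relaxing it, and treating other criteria, were left open in [1].

General sets of distributions have recently been studied in related problems. For a fixed post-change distribution, Ram and Ramdas [10] bound the detection delay below in terms of the smallest relative entropy to the pre-change set, and they match the bound for bounded means. In [11] they identify the best growth rate of evidence against an arbitrary null, both for one alternative and uniformly over a class. Degenne and Serré [12] show that the rate for one alternative governs Stein's lemma and sequential testing, and they extend it to identification. Closest to our work, Ramdas [13] obtains the sharp detection delay at each fixed post-change distribution when the probability of a false alarm by time $n$ must be at most $n/\gamma$. He also shows that this characterisation fails if only the mean time to false alarm is constrained, which is the constraint of [1]. To our knowledge, the minimax delay under that constraint was not known for general sets, even for $J=1$.

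Our main contribution (Theorem 4) is that, for all uncertainty sets, the minimax delay $V(\gamma)$ of [1] satisfies
$$\lim_{\gamma\to\infty}\frac{V(\gamma)}{\log\gamma}=\frac1{I_*}.$$
In $I_*$, isolation is governed by the uniform growth rate of [11]. Detection is governed by a new and possibly larger rate, which allows a test to be trained on pre-change data. The main step is a non-asymptotic converse that turns any procedure into such a test. We also solve a problem with errors controlled at every change-time, and we evaluate the constants for broad classes of non-convex sets. Finally, we recover the constant of [1] under a uniform integrability condition, and show that it can be wrong without one.

Section II states the two problems. Section III introduces and analyses our algorithm. Section IV proves the converse and the main theorem, and evaluates the constants. Section V gives examples, and Section VI concludes.

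## II. Problem Statement

Let $Y_1,Y_2,\dots$ be the coordinates of $\mathcal Y^\infty$, where $\mathcal Y$ is a measurable space, and let $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. For a distribution $\mu$, we write $\mu f=\int f\,d\mu$ and denote its $n$-fold product by $\mu^n$. Under $P^\mu$ the observations are independent and identically distributed (i.i.d.) with distribution $\mu$. Under $P_\lambda^{\mu,\nu}$ they are independent, with distribution $\mu$ before time $\lambda\ge1$ and $\nu$ from time $\lambda$ on.

Let $\mathcal P_0,\dots,\mathcal P_J$ be nonempty sets of distributions, and let $\mathcal P_+=\mathcal P_1\cup\dots\cup\mathcal P_J$. We call $(i,j)$ *admissible* if $0\le i\le J$, $1\le j\le J$ and $i\ne j$.

A procedure $\eta=(T,d)$ consists of a stopping time $T\ge1$ and an $\mathcal F_T$-measurable decision $d\in\{1,\dots,J\}$. The event $\{d=j\}$ is understood to include $T<\infty$. The delay is measured by
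$$W(T;\mu,\nu)=\sup_{\lambda\ge1}\operatorname*{ess\,sup}E_\lambda^{\mu,\nu}\big[(T-\lambda+1)^+\mid\mathcal F_{\lambda-1}\big],\qquad W(\eta)=\sup_{\mu\in\mathcal P_0,\ \nu\in\mathcal P_+}W(T;\mu,\nu).$$

Restart $\eta$ after each alarm. Let $T_1=T,T_2,\dots$ be the alarm times, and let $T_{d=j}$ be the first of them with decision $j$. The class $C_\gamma$, for $\gamma>1$, consists of the procedures with $E^\mu[T_{d=j}]\ge\gamma$ for all admissible $(i,j)$ and all $\mu\in\mathcal P_i$. The robust problem of [1] is
$$V(\gamma)=\inf_{\eta\in C_\gamma}W(\eta).\tag{1}$$
If $E^\mu[T]<\infty$, Wald's identity gives $E^\mu[T_{d=j}]=E^\mu[T]/P^\mu(d=j)$. Hence $\eta\in C_\gamma$ if and only if
$$\gamma\,P^\mu(d=j)\le E^\mu[T]\quad\text{for all admissible }(i,j)\text{ and all }\mu\in\mathcal P_i.\tag{2}$$

Condition (2) restricts false isolation only for a change at time one. We therefore also consider the class $C'_\gamma$ of procedures satisfying
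$$\gamma\,P^\mu(T=\lambda)\le P^\mu(T\ge\lambda),\qquad \gamma\,P_\lambda^{\mu,\nu}(T\ge\lambda,\ d=j)\le P^\mu(T\ge\lambda)\tag{3}$$
for all $\lambda\ge1$, $\mu\in\mathcal P_0$ and $\nu\in\mathcal P_i$ with $1\le i\ne j\le J$. The second inequality is a robust form of the conditional false isolation constraint of [6], [7]. Summing the first inequality over $\lambda$, and taking $\lambda=1$ in the second, shows that $C'_\gamma\subset C_\gamma$. We set $V'(\gamma)=\inf_{\eta\in C'_\gamma}W(\eta)$.

## III. Quickest Change Diagnosis with Block Tests

In this section, we define the rates that govern the two problems. We then construct an algorithm from tests on blocks of observations and bound its performance.

### A. Information Rates and Trained Tests

For sets of distributions $\mathcal A$ and $\mathcal B$, define
$$I(\mathcal A\|\mathcal B)=\sup_{n\ge1}\ \sup_f\ \frac1n\Big[\inf_{\nu\in\mathcal A}\nu^nf-\sup_{\mu\in\mathcal B}\log\mu^ne^f\Big]\in[0,\infty],\tag{4}$$
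where $f$ ranges over bounded measurable functions on $\mathcal Y^n$. This is the worst-case growth criterion of [14], restricted to bounded functions (cf. [15]) and taken per observation as in [11]. We write $I_{ij}=I(\mathcal P_j\|\mathcal P_i)$. A standard argument shows that (4) is an error exponent (cf. [12] for a single $\nu$).

**Lemma 1.** *Let $a>0$, and consider sets $A\subset\mathcal Y^n$ such that*
$$\inf_{\nu\in\mathcal A}\nu^n(A)\ge1-\epsilon,\qquad\sup_{\mu\in\mathcal B}\mu^n(A)\le e^{-na}.\tag{5}$$
*If $a<I(\mathcal A\|\mathcal B)$ and $\epsilon>0$, such a set exists for all large $n$. Conversely, if for every $\epsilon>0$ such sets exist for arbitrarily large $n$, then $a\le I(\mathcal A\|\mathcal B)$.*

*Proof.* Choose $m$ and a bounded $f$ with $\sup_\mu\mu^me^f=1$ and $\inf_\nu\nu^mf>ma$. Let $A$ be the set on which the sum of $f$ over $\lfloor n/m\rfloor$ disjoint groups of $m$ coordinates is at least $na$. For large $n$, Chebyshev's and Markov's inequalities give (5). Conversely, if (5) holds, then taking $f=na1_A$ in (4) gives $I(\mathcal A\|\mathcal B)\ge(1-\epsilon)a-n^{-1}\log2$. ∎

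A detector may select its test after seeing some observations. Those observations may already follow the change, so it also needs a way to abandon a poorly selected test.

**Definition 1 (Trained test).** Let $0\le\sigma\le G\le\infty$ be stopping times. Let $A\subset\mathcal Y^n$ be a set that depends, jointly measurably, on $(Y_1,\dots,Y_\sigma)$, with $A=\emptyset$ if $\sigma=\infty$. For $\nu\in\mathcal P_+$ define the stopping time
$$\sigma_\nu=\begin{cases}\sigma&\text{if }\nu^n(A)\ge1-\epsilon,\\ G&\text{otherwise.}\end{cases}$$
We call $(\sigma,G,A)$ a *trained $(n,\epsilon)$-test of rate $a$* if
$$c_0:=\sup_{\mu\in\mathcal P_0,\ \nu\in\mathcal P_+}W(\sigma_\nu;\mu,\nu)<\infty\tag{6}$$
and, with the conventions $1/0=\infty$ and $0/0=0$,
$$\inf_{\mu\in\mathcal P_0}E^\mu\left[\frac{1_{\{G=\infty\}}}{\mu^n(A)}\right]\ge e^{na}.\tag{7}$$
The *trained rate* $K$ is the supremum of those $a$ for which, for every $\epsilon\in(0,1)$, such tests exist with arbitrarily large $n$.

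Here $\sigma$ is the end of training, and $G$ is the time at which the test is abandoned. The definition does not involve $\gamma$, and the size of $c_0$ is irrelevant. We call a test *untrained* if $\sigma=0$ and $G=\infty$. In that case (6) and (7) reduce to (5) with $\mathcal A=\mathcal P_+$ and $\mathcal B=\mathcal P_0$.

Our two constants are
$$I_*=\min\Big\{K,\ \min_{1\le i\ne j\le J}I_{ij}\Big\},\qquad I_\circ=\min_{(i,j)\text{ admissible}}I_{ij},\tag{8}$$
where an empty minimum is $\infty$. The union over $j$ of the sets in Lemma 1 provides untrained tests of any rate below $\min_jI_{0j}$. Hence $0\le I_\circ\le I_*$.

### B. Block CUSUM Algorithm

Fix $a>0$, $\epsilon\in(0,1/4)$ and a trained $(n,\epsilon)$-test $(\sigma,G,A)$ of rate $a$. Fix also sets $A^1,\dots,A^J\subset\mathcal Y^n$ with
$$\nu^n(A^j)\ge1-\epsilon\quad(\nu\in\mathcal P_j),\qquad\mu^n(A^j)\le e^{-na}\quad(\mu\in\mathcal P_i,\ 1\le i\ne j).\tag{9}$$
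Let $B_k=(Y_{(k-1)n+1},\dots,Y_{kn})$ be the $k$th block, and put
$$\Gamma_k=\begin{cases}\emptyset&\text{if }(k-1)n<\sigma,\\ A&\text{if }\sigma\le(k-1)n<G,\\ \mathcal Y^n&\text{if }G\le(k-1)n.\end{cases}$$
Let $X_k^j=1$ if $B_k\in A^j\cap\Gamma_k$, and $X_k^j=-1$ otherwise. The algorithm runs the $J$ recursions
$$S_k^j=(S_{k-1}^j+X_k^j)^+,\qquad S_0^j=0.$$
For an integer threshold $r\ge1$, let $\tau=\inf\{k:\max_jS_k^j\ge r\}$. The procedure $\eta_r$ stops at $T=n\tau$ and decides on the least $j$ with $S_\tau^j=r$.

Write $Z_{l,k}^j=X_l^j+\dots+X_k^j$. As for any CUSUM statistic, $S_k^j\ge r$ if and only if $Z_{l,k}^j\ge r$ for some $l\le k$.

### C. Performance Bounds

We begin with a delay bound that is uniform over the uncertainty sets.

**Theorem 1.** *The block CUSUM algorithm satisfies*
$$W(\eta_r)\le w_r:=c_0+n+\frac{nr}{1-4\epsilon}.$$

*Proof.* Work under $P_\lambda^{\mu,\nu}$ with $\mu\in\mathcal P_0$ and $\nu\in\mathcal P_j$. Let $k_0=\lceil\max\{\sigma_\nu,\lambda-1\}/n\rceil$. For $k>k_0$, the block $B_k$ has conditional distribution $\nu^n$ given $\mathcal F_{(k-1)n}$, and $\nu^n(\Gamma_k)\ge1-\epsilon$ by the definition of $\sigma_\nu$.

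By (9), the increment $S_k^j-S_{k-1}^j\ge X_k^j$ then has conditional mean at least $1-4\epsilon$. Since $0\le S_k^j\le r$ for $k\le\tau$, optional stopping gives $E[(\tau-k_0)^+\mid\mathcal F_{nk_0}]\le r/(1-4\epsilon)$. The claim follows from (6) and
$$(T-\lambda+1)^+\le(\sigma_\nu-\lambda+1)^++n+n(\tau-k_0)^+.\qquad∎$$

We next bound false alarms and false isolations.

**Theorem 2.** *Suppose that $\theta:=e^{na}/8\ge8$ and*
$$\theta^{r-1}\ge4Jw_r\gamma.\tag{10}$$
*Then $\eta_r\in C_\gamma$. If the test is untrained, then $\eta_r\in C'_\gamma$.*

*Proof.* Consider a walk with steps $\pm1$, each equal to $+1$ with conditional probability at most $\alpha$. Then
$$P(\text{the walk ever rises }r\text{ above its starting point})\le(2\alpha)^r.\tag{11}$$
Indeed, for $0<\alpha\le1/2$, each step $X$ satisfies $E[(2\alpha)^{-X}\mid\text{past}]\le\frac12+2\alpha(1-\alpha)\le1$, so the maximal inequality for nonnegative supermartingales applies. The other cases are trivial.

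*False isolation.* Let $\mu\in\mathcal P_i$ with $1\le i\ne j$. If $d=j$, then $\sup_kZ_{l,k}^j\ge r$ for some $l\le\tau$. By (9) and (11),
$$P^\mu(d=j)\le\sum_{l\ge1}P^\mu(\tau\ge l)(2e^{-na})^r\le\theta^{-r}E^\mu[T].$$
This gives (2) for $i\ge1$.

*False alarm.* Let $\mu\in\mathcal P_0$. If $P^\mu(\sigma=\infty)>0$, then $E^\mu[T]=\infty$. Otherwise put
$$\alpha=\mu^n(A),\qquad q=P^\mu(G=\infty\mid\mathcal F_\sigma),\qquad k_0=\lceil\sigma/n\rceil.$$
All statistics are zero up to block $k_0$. On $\{G=\infty\}$, every later $X_k^j$ is at most $2\cdot1_A(B_k)-1$, and the latter variables are i.i.d. given $\mathcal F_\sigma$. Applying (11) at $t$ starting points gives
$$P^\mu(\tau>k_0+t\mid\mathcal F_\sigma)\ge\big(q-t(2\alpha)^r\big)^+.$$
We sum over $t\ge0$ and use $r\ge2$, which follows from (10), to obtain
$$E^\mu[\tau\mid\mathcal F_\sigma]\ge\frac{q^2}{2(2\alpha)^r}\ge\frac12\Big(\frac q{2\alpha}\Big)^r.$$
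Jensen's inequality and (7) yield $E^\mu[T]\ge\frac12(e^{na}/2)^r\ge\gamma$. Thus $\eta_r\in C_\gamma$.

*The untrained case.* Now $\Gamma_k=A$ is fixed. If $B_k$ is drawn from a member of $\mathcal P_i$ with $(i,j)$ admissible, then
$$E[\theta^{X_k^j}]\le e^{-na}\theta+\theta^{-1}\le\tfrac14.$$
Fix $\mu\in\mathcal P_0$ and put $u_l=P^\mu(\tau\ge l)$. The event $\{\tau\ge l\}$ is independent of $Z_{l,k}^j$, so Markov's inequality gives
$$P^\mu(\tau=k)\le J\theta^{-r}\sum_{l\le k}u_l\,4^{-(k-l+1)}.$$
If $u_l\le2^{k-l}u_k$ for all $l\le k$, the right side is at most $J\theta^{-r}u_k/2\le u_k/(2\gamma)$. In particular, $u_{k+1}\ge u_k/2$. By induction these bounds hold for every $k$, which proves the first inequality in (3).

Next work under $P_\lambda^{\mu,\nu}$ with $\nu\in\mathcal P_i$ and $1\le i\ne j$. Let $\kappa=\lceil\lambda/n\rceil$, so that $\{T\ge\lambda\}=\{\tau\ge\kappa\}$. Only block $\kappa$ can straddle the change, and for it we use $\theta^{X_\kappa^j}\le\theta$. Therefore
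$$\begin{aligned}P_\lambda^{\mu,\nu}(\tau\ge\kappa,\ d=j)&\le4\theta^{1-r}\sum_{l\ge1}P_\lambda^{\mu,\nu}(\tau\ge l)\sum_{k\ge\max\{l,\kappa\}}4^{-(k-l+1)}\\&=\tfrac43\theta^{1-r}\Big(\sum_{l\le\kappa}4^{l-\kappa}u_l+E_\lambda^{\mu,\nu}[(\tau-\kappa)^+]\Big)\\&\le\tfrac43\theta^{1-r}(2+w_r)u_\kappa,\end{aligned}$$
where the last line uses $u_l\le2^{\kappa-l}u_\kappa$ and Theorem 1. By (10), this is at most $u_\kappa/\gamma$. ∎

## IV. Minimax Robust Diagnosis with Arbitrary Sets

In this section, we show that no procedure improves on the block CUSUM algorithm to first order. We then evaluate the constants and relate them to [1].

### A. A Lower Bound for Every Procedure

We first turn a short sequential experiment into a block test by repeating it on fresh data, a device also used in [13]. Fix $w\ge1$, $\delta\in(0,1/4]$ and integers $M,k\ge1$, and put
$$n=\lceil(1+\delta)wk\rceil,\qquad s=(1-2\delta)k,\qquad\epsilon_k=\frac{M^2+1}{\delta^2k}.$$
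A *trial* consists of a stopping time $1\le N\le M$ and a success event $\Sigma\in\mathcal F_N$. Its *repetition set* $R\subset\mathcal Y^n$ is the set on which $k$ consecutive copies of the trial end by time $n$ and at least $s$ of them succeed.

**Lemma 2.** *Every $\mu$ satisfies $\mu^n(R)\le2^kP^\mu(\Sigma)^s$. If $E^\nu[N]\le w$ and $P^\nu(\Sigma)\ge1-\delta$, then $\nu^n(R)\ge1-\epsilon_k$.*

*Proof.* The copies are i.i.d. The first claim is a union bound over sets of $\lceil s\rceil$ copies. For the second, Chebyshev's inequality shows that the total length exceeds $n$ with probability at most $M^2/(\delta^2k)$, and that fewer than $s$ copies succeed with probability at most $1/(\delta^2k)$. ∎

The classical converse for detection [16] finds a time at which a false alarm is unlikely. Here that time, and the behaviour of the procedure after it, depend on the unknown pre-change distribution. We instead run the procedure until its first alarm, and let all the histories it passed through vote on each later block.

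**Theorem 3.** *Let $\eta\in C_\gamma$ have $w=W(\eta)<\infty$, and let $\delta\in(0,1/4]$. Then*
$$(1+\delta)\,w\,I_*\ge(1-2\delta)\log\frac{\delta\gamma}{36Jw}-\log2.\tag{12}$$
*If $\eta\in C'_\gamma$, then (12) holds with $I_\circ$ in place of $I_*$.*

*Proof.* Note that $w\ge1$. Put
$$M=\Big\lceil\frac{2w}\delta\Big\rceil\le\frac{3w}\delta,\qquad\beta=\frac{36Jw}{\delta\gamma},\qquad a_0=\frac{(1-2\delta)\log(1/\beta)-\log2}{(1+\delta)w}.$$
We may assume $a_0>0$, so that $\beta<1$. As $k\to\infty$, we have $\epsilon_k\to0$ and $-n^{-1}\log(2^k\beta^s)\to a_0$.

*Step 1: the rates $I_{ij}$.* Consider the trial with $N=\min\{T,M\}$ and $\Sigma=\{T\le M,\ d=j\}$. Every $\nu\in\mathcal P_+$ has $E^\nu[T]\le w$. By Markov's inequality and (2),
$$P^\nu(\Sigma)\ge1-\delta/2-Jw/\gamma\ge1-\delta\qquad(\nu\in\mathcal P_j).$$
By (2) again, $P^\mu(\Sigma)\le w/\gamma\le\beta$ for $\mu\in\mathcal P_i$ with $1\le i\ne j$. Lemmas 1 and 2 give $I_{ij}\ge a_0$.

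If $\eta\in C'_\gamma$, then $P^\mu(\Sigma)\le M/\gamma\le\beta$ also holds for $\mu\in\mathcal P_0$, and so $I_\circ\ge a_0$. It remains to prove that $K\ge a_0$ for $\eta\in C_\gamma$.

*Step 2: construction of a trained test.* Let $y\in\mathcal Y^m$ be a history on which $T>m$. The residual time $T_y(z)=T(y,z)-m$ is a stopping time of the continuation $z$. For $0\le m<T$, let $R_m$ be the repetition set of the trial
$$\big(\min\{T_y,M\},\ \{T_y\le M\}\big),\qquad y=(Y_1,\dots,Y_m).$$
Set $\sigma=T$ and, when $T<\infty$,
$$A=\Big\{z\in\mathcal Y^n:\ \sum_{m=0}^{T-1}1_{R_m}(z)\ge T/2\Big\}.$$
Using the alarm times $T_t$ of the restarted procedure, set
$$\kappa=\inf\{t\ge1:T_t<2wt\},\qquad G=T_\kappa,$$
with $G=\infty$ if $\kappa=\infty$. Given $\epsilon\in(0,1)$, take $k$ so large that $4\epsilon_k\le\epsilon$ and $s\ge2$.

*Step 3: verification of (6).* Work under $P_\lambda^{\mu,\nu}$ with $\mu\in\mathcal P_0$ and $\nu\in\mathcal P_+$, so that $T<\infty$ almost surely. For $m<\lambda$, the history $y=(Y_1,\dots,Y_m)$ has distribution $\mu^m$. The delay bound for a change at time $m+1$ gives $E^\nu[T_y]\le w$ for almost every such history with $T>m$. By Lemma 2, almost surely
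$$\nu^n(R_m)\ge1-\epsilon_k\qquad\text{for all }m<\min\{T,\lambda\}.$$

Suppose that $T\le4\lambda/3$. Then at most $T/4$ of the indices $m<T$ satisfy $m\ge\lambda$. Each $z\notin A$ therefore lies outside $R_m$ for more than $T/4$ of the remaining indices. Markov's inequality gives $\nu^n(A^c)\le4\epsilon_k\le\epsilon$, and hence $\sigma_\nu=T$.

Suppose instead that $T>4\lambda/3$. Given $\mathcal F_T$, the later copies have i.i.d. lengths of mean at most $w$. If $\kappa=1$, then $G=T$. Otherwise the walk $T_t-2wt$ starts from $T-2w$, has drift at most $-w$, and stays above $-2w$ up to and including time $\kappa$. Optional stopping gives $E[\kappa-1\mid\mathcal F_T]\le T/w$. In both cases Wald's identity yields
$$E[G-T\mid\mathcal F_T]\le T\le4(T-\lambda+1).$$

Since $(\sigma_\nu-\lambda+1)^+\le(T-\lambda+1)^++(G-T)1_{\{T>4\lambda/3\}}$ almost surely, we conclude that $W(\sigma_\nu;\mu,\nu)\le5w$.

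*Step 4: three estimates under $P^\mu$.* Fix $\mu\in\mathcal P_0$. If $P^\mu(T=\infty)>0$, the expectation in (7) is infinite, so assume that $T<\infty$ almost surely. Put
$$\alpha_m=P^\mu(m<T\le m+M\mid\mathcal F_m),\qquad\Lambda=\sum_{m\ge0}\alpha_m=\sum_{m<T}\alpha_m.$$
For $m<T$, Lemma 2 gives $\mu^n(R_m)\le2^k\alpha_m^s$. At most $T/4$ indices have $\alpha_m>4\Lambda/T$, and each $z\in A$ belongs to $R_m$ for at least $T/4$ of the others. By Markov's inequality,
$$\mu^n(A)\le4\cdot2^k(4\Lambda/T)^s.\tag{13}$$

At most $M$ integers $l$ satisfy $l<T\le l+M$, so $E^\mu[\sum_{l\ge m}\alpha_l\mid\mathcal F_m]\le M$ for every $m$. The usual energy estimate follows:
$$E^\mu[\Lambda^2]\le2E^\mu\Big[\sum_m\alpha_m\sum_{l\ge m}\alpha_l\Big]\le2M\,E^\mu[\Lambda]\le2M^2.\tag{14}$$

The third estimate uses Garsia's proof of the maximal ergodic theorem [17]. Let $U_t=2wt-T_t$ with $U_0=0$. The variables $H=\max_{0\le t\le L}U_t$ and $H'=\max_{0\le t\le L}(U_{t+1}-U_1)$ are bounded, nonnegative and equally distributed. On $\{H>0\}$ we have $U_1\ge H-H'$, so
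$$E^\mu[(2w-T)1_{\{H>0\}}]\ge E^\mu[H]-E^\mu[H']=0.$$
As $L\to\infty$, the events $\{H>0\}$ increase to $\{G<\infty\}$. Hence $E^\mu[T1_{\{G<\infty\}}]\le2w$. Summing (2) over $j$ gives $E^\mu[T]\ge\gamma/J$. Since $\beta<1$,
$$E^\mu[T1_{\{G=\infty\}}]\ge\frac\gamma J-2w\ge\frac\gamma{2J}.\tag{15}$$

*Step 5: verification of (7).* Let $\zeta=1_{\{G=\infty\}}T/\Lambda$. If $\zeta=\infty$ with positive probability, then by (13) the expectation in (7) is infinite. Otherwise (14), (15), the Cauchy–Schwarz inequality and $s\ge2$ give
$$\frac\gamma{2J}\le E^\mu[\Lambda\zeta]\le\sqrt2\,M\,\big(E^\mu[\zeta^s]\big)^{1/s}.$$
Combining this with (13),
$$E^\mu\left[\frac{1_{\{G=\infty\}}}{\mu^n(A)}\right]\ge\frac1{4\cdot2^k}\Big(\frac\gamma{8\sqrt2\,JM}\Big)^s\ge\frac1{4\cdot2^k\beta^s}.$$
The bound does not depend on $\mu$. For any $a<a_0$, it exceeds $e^{na}$ when $k$ is large. Thus $K\ge a_0$. ∎

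### B. Asymptotically Minimax Diagnosis

Our main result combines Theorems 1–3.

**Theorem 4.** *For arbitrary nonempty sets $\mathcal P_0,\dots,\mathcal P_J$,*
$$\lim_{\gamma\to\infty}\frac{V(\gamma)}{\log\gamma}=\frac1{I_*},\qquad\lim_{\gamma\to\infty}\frac{V'(\gamma)}{\log\gamma}=\frac1{I_\circ},$$
*where $1/0=\infty$ and $1/\infty=0$. Moreover:*

1. *If $0<I_*<\infty$, there are block CUSUM algorithms in $C_\gamma$ with delay $(1+o(1))V(\gamma)$, and*
$$I_*V(\gamma)\ge\log\gamma-2\log\log\gamma-O(1).$$
2. *If $0<I_\circ<\infty$, the same statements hold for $V'$, $I_\circ$ and $C'_\gamma$, with untrained algorithms.*
3. *If $I_*=0$, then $\gamma/(576J)\le V(\gamma)\le\lceil\gamma\rceil$ for every $\gamma>1$.*

*Proof.* Suppose that $I_*>0$, and fix $a\in(0,I_*)$ and $\epsilon\in(0,1/4)$. Trained $(n,\epsilon)$-tests of rate $a$ exist for arbitrarily large $n$. For all large $n$, sets satisfying (9) are obtained by intersecting the sets of Lemma 1, applied with $\epsilon/J$. When $J=1$, take $A^1=\mathcal Y^n$.

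Fix such an $n$ with $\theta\ge8$. The least $r$ satisfying (10) is $(1+o(1))\log\gamma/\log\theta$. Theorems 1 and 2 give
$$\limsup_{\gamma\to\infty}\frac{V(\gamma)}{\log\gamma}\le\limsup_{\gamma\to\infty}\frac{W(\eta_r)}{\log\gamma}\le\frac1{(1-4\epsilon)(a-n^{-1}\log8)}.$$
Let $n\to\infty$, $\epsilon\to0$ and $a\to I_*$ sufficiently slowly with $\gamma$. This gives one family of block CUSUM algorithms with $\limsup W/\log\gamma\le1/I_*$. In particular, it settles the case $I_*=\infty$.

If $0<I_*<\infty$, then (12) holds with $w=V(\gamma)$ by continuity, and $V(\gamma)=O(\log\gamma)$. Taking $\delta=1/\log\gamma$ gives the lower bound in part 1, and hence the limit.

If $I_*=0$, then (12) with $\delta=1/4$ gives $W(\eta)\ge\gamma/(576J)$ for every $\eta\in C_\gamma$. The constant stopping time $\lceil\gamma\rceil$ satisfies (2), which completes part 3.

The claims for $V'$ follow in the same way from untrained tests and the last assertions of Theorems 2 and 3. ∎

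Thus no uncertainty sets have a minimax delay of order strictly between $\log\gamma$ and $\gamma$. A single procedure in $C_\gamma$ with delay below $\gamma/(576J)$, at a single value of $\gamma$, already forces $V(\gamma)=O(\log\gamma)$.

### C. Evaluation of the Constants

Let $D$ denote relative entropy. Following Huber's idea of clipping likelihood ratios [18], define
$$D_b(\nu\|\mu)=\sup_{|f|\le b}\{\nu f-\mu e^f+1\},\qquad\underline D(\mathcal A\|\mathcal B)=\lim_{b\to\infty}\ \inf_{\nu\in\mathcal A,\ \mu\in\mathcal B}D_b(\nu\|\mu).$$
These quantities involve only one observation. Pointwise maximisation shows that the supremum is attained by the log-likelihood ratio clipped to $[-b,b]$, and that $D_b$ increases to $D$. Let $\underline D_*$ be the minimum of $\underline D(\mathcal P_j\|\mathcal P_i)$ over admissible $(i,j)$.

**Proposition 1.** *For all sets, $I(\mathcal A\|\mathcal B)\le\underline D(\mathcal A\|\mathcal B)$ and $I_\circ\le I_*\le\underline D_*$.*

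*Proof.* Let $\underline D(\mathcal A\|\mathcal B)<c'<c<\infty$. For large $b$, choose $\nu\in\mathcal A$ and $\mu\in\mathcal B$ with $D_b(\nu\|\mu)<c'$. Let $q$ and $p$ be their densities with respect to $\mu+\nu$. Let $L=\log(q/p)$, let $f$ be $L$ clipped to $[-b,b]$, and let $F=\{L>b\}$.

The function $\psi=qf-pe^f+p$ is nonnegative and has integral less than $c'$. On $F$ we have $\psi\ge(b-1)q$, so $t:=\nu(F)\le c'/(b-1)$. Off $F$ we have $qL-q+p\le\psi+e^{-b}p$. Since $\mu(F)\le\nu(F)$, the distribution $\rho=\nu(\cdot\mid F^c)$ satisfies
$$D(\rho\|\mu)\le\frac{c'+e^{-b}}{1-t}-\log(1-t)\le c$$
for large $b$. The total variation distance between $\rho$ and $\nu$ is $t$. By the data processing inequality, for every $m$ and every $B\subset\mathcal Y^m$ with $\nu^m(B)>mt$,
$$\big(\nu^m(B)-mt\big)\log\frac1{\mu^m(B)}\le mc+\log2.\tag{16}$$

Given $n$ and $\epsilon<1/2$, take $b$ so large that $nt\le\epsilon$. For the corresponding pair $(\nu,\mu)$,
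$$\nu^n(A)\ge1-\epsilon\quad\Longrightarrow\quad\log\frac1{\mu^n(A)}\le\frac{nc+\log2}{1-2\epsilon}.\tag{17}$$
Lemma 1 now gives $I(\mathcal A\|\mathcal B)\le c$, which proves the first claim.

For the second, take $\mathcal A=\mathcal P_j$, $\mathcal B=\mathcal P_0$ and any trained $(n,\epsilon)$-test of rate $a$. Fix an integer $m>2c_0$, and choose $b$ so large that also $mt\le1/4$. By (6), after $\mu$-almost every history, the continuations of length $m$ by whose end $\sigma_\nu$ has occurred have $\nu^m$-probability at least $1/2$. By (16), their $\mu^m$-probability is at least $e^{-4(mc+\log2)}$.

Hence $\sigma_\nu<\infty$ almost surely under $P^\mu$. On $\{G=\infty\}$ this forces $\nu^n(A)\ge1-\epsilon$. Then (7) and (17) give $a\le(c+n^{-1}\log2)/(1-2\epsilon)$. Thus $K\le\underline D(\mathcal P_j\|\mathcal P_0)$ for every $j$. ∎

For the reverse inequality we use sample splitting. Given a family $\mathcal H$ of functions, write $\|\nu-\nu'\|_{\mathcal H}=\sup_{f\in\mathcal H}|\nu f-\nu'f|$.

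**Lemma 3.** *Let $\mathcal H$ be countable and uniformly bounded, and let $\mathcal A$ be separable for $\|\cdot\|_{\mathcal H}$. Suppose that under $P^\nu$ the empirical distribution converges to $\nu$ in $\|\cdot\|_{\mathcal H}$ in probability, uniformly over $\nu\in\mathcal A$. Then*
$$I(\mathcal A\|\mathcal B)\ge a:=\inf_{\nu\in\mathcal A,\ \mu\in\mathcal B}\ \sup_{f\in\mathcal H}\{\nu f-\log\mu e^f\}.$$
*The hypotheses hold for every finite family of bounded functions.*

*Proof.* Fix $\epsilon>0$ and a dense sequence in $\mathcal A$. Choose $m$ such that, for every $\nu\in\mathcal A$, the empirical distribution of any given number $m'\ge m$ of observations is within $\epsilon$ of $\nu$ with probability at least $1-\epsilon$.

Let $\nu'$ be the first term of the sequence within $2\epsilon$ of the empirical distribution of $Y_1,\dots,Y_m$. For $n\ge2m$, let $A$ be the event that $\nu'$ exists and that the empirical distribution of $Y_{m+1},\dots,Y_n$ is within $4\epsilon$ of it. Then $\nu^n(A)\ge1-2\epsilon$ for all $\nu\in\mathcal A$.

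Under $\mu\in\mathcal B$, condition on $\nu'$ and choose $f\in\mathcal H$ with $\nu'f-\log\mu e^f\ge a-\epsilon$. On $A$, the average of $f$ over the last $n-m$ observations is at least $\nu'f-4\epsilon$. Markov's inequality gives $\mu^n(A)\le e^{-(n-m)(a-5\epsilon)}$, and Lemma 1 proves the bound. The last assertion follows from Chebyshev's inequality and the separability of Euclidean space. ∎

**Proposition 2.** *The equality $I(\mathcal A\|\mathcal B)=\underline D(\mathcal A\|\mathcal B)$ holds in each of the following cases.*

(a) *Both sets are weakly compact for some Polish topology generating the σ-field of $\mathcal Y$. The common value is then $\inf_{\nu\in\mathcal A,\,\mu\in\mathcal B}D(\nu\|\mu)$.*

(b) *Both sets are finite unions of convex sets, and are dominated by one σ-finite measure.*

(c) *Both sets are arbitrary subsets of one finite-dimensional exponential family.*

*Proof.* By Proposition 1, it suffices to bound $I$ below.

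(a) By the Donsker–Varadhan formula [19, Lemma 1.4.3], $D(\nu\|\mu)$ is the supremum of $\nu f-\log\mu e^f$ over bounded continuous $f$. For $a<\inf D$, the open sets $\{(\nu,\mu):\nu f-\log\mu e^f>a\}$ therefore cover $\mathcal A\times\mathcal B$. A finite subcover and Lemma 3 give $I\ge a$. Hence $I\ge\inf D\ge\underline D$.

(b) Fix $b$, a convex piece of $\mathcal A$ and a convex piece of $\mathcal B$. The ball $\{|f|\le b\}$ in $L^\infty$ of the dominating measure is convex and weak-star compact. The function $\nu f-\mu e^f+1$ is affine in $(\nu,\mu)$. It is concave and weak-star upper semicontinuous in $f$, because $\mu e^f=\sup_g\mu[e^g(1+f-g)]$ over bounded $g$.

Fan's minimax theorem [20] gives a single $f$ for which $\nu f-\mu e^f+1\ge\inf D_b$ throughout the two pieces. Let $\mathcal H$ contain one such function for each pair of pieces. Since $\log x\le x-1$, Lemma 3 gives $I\ge\inf D_b$. Now let $b\to\infty$.

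(c) Every log-likelihood ratio is an affine function of the sufficient statistic. Let $\mathcal H$ consist of the affine functions of that statistic with rational coefficients, clipped to $[-b,b]$. By bounded convergence, restricting $f$ to $\mathcal H$ does not change $D_b$ on $\mathcal A\times\mathcal B$.

Integrating over superlevel sets shows that $\|\cdot\|_{\mathcal H}$ is at most $2b$ times the discrepancy over half-spaces of the sufficient statistic. By the Vapnik–Chervonenkis theorem [21], the empirical discrepancy tends to zero in probability, uniformly over all distributions. The laws of the statistic form a dominated family on a Euclidean space, so they are separable in total variation. Lemma 3 again gives $I\ge\inf D_b$ for every $b$. ∎

For a single $\nu$, case (a) is known [11], [13]. Theorem 4 and Propositions 1 and 2 give the following explicit result.

**Corollary 1.** *Suppose that each admissible pair $(\mathcal P_j,\mathcal P_i)$ falls under one of (a), (b) or (c). Then $I_\circ=I_*=\underline D_*$. If this number is positive and finite, then*
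$$V(\gamma)\sim V'(\gamma)\sim\frac{\log\gamma}{\underline D_*},$$
*and untrained block CUSUM algorithms are asymptotically minimax for both problems.*

For such sets, controlling false isolation at every change-time costs nothing to first order.

### D. Relationship to Dual Stochastic Boundedness

Dual stochastic boundedness [1] supplies distributions $\tilde\nu_i\in\mathcal P_i$, and log-likelihood ratios $\ell_{ij}$ of pairs in $\mathcal P_i\times\mathcal P_j$. With $\tilde D$ the minimum of $D(\tilde\nu_j\|\tilde\nu_i)$ over admissible pairs, they satisfy
$$\nu\ell_{ij}\ge\tilde D\quad(\nu\in\mathcal P_j),\qquad\mu e^{\ell_{ij}}\le1\quad(\mu\in\mathcal P_i).\tag{18}$$
The proof of [1, Theorem 3] assigns the value $(1+o(1))\log\gamma/\tilde D$ to (1).

Suppose in addition that
$$\lim_{b\to\infty}\ \sup_{\nu\in\mathcal P_j}\nu\big[(\ell_{ij}-b)^+\big]=0\quad\text{for all admissible }(i,j).\tag{19}$$
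If $f$ is $\ell_{ij}$ clipped to $[-b,b]$, then $\mu e^f\le1+e^{-b}$ and $\nu f\ge\tilde D-\nu[(\ell_{ij}-b)^+]$. Hence $I_\circ\ge\tilde D\ge\underline D_*$, and Proposition 1 gives $I_\circ=I_*=\tilde D$. Theorem 4 therefore recovers the value in [1], and attains it in the smaller class $C'_\gamma$.

The argument in [1] bounds the delay for each fixed distribution, whereas (1) requires a uniform bound. Example 2 shows that (19) cannot simply be omitted.

## V. Examples

**Example 1 (Arbitrary sets of Gaussian means).** Let $\mathcal P_i=\{\mathcal N(\vartheta,\mathrm{Id}):\vartheta\in\Theta_i\}$ for any nonempty sets $\Theta_i\subset\mathbb R^N$. Suppose that the least distance $\Delta$ between two different sets is positive.

For two such distributions, $D_b$ depends only on the distance $x$ between their means. It is continuous in $x$ and increases to $x^2/2$ as $b\to\infty$. It is also nondecreasing in $x$, since shrinking an observation and adding independent noise cannot increase $D_b$, by Jensen's inequality. Thus $\underline D_*=\Delta^2/2$, and Corollary 1 gives
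$$V(\gamma)\sim V'(\gamma)\sim\frac{2\log\gamma}{\Delta^2}.$$
For instance, take $\Theta_0=\{0\}$, $\Theta_1=\{1\le|\vartheta|\le2\}$ and $\Theta_2=\{|\vartheta|\ge3\}$. The minimax delay is $(2+o(1))\log\gamma$. Condition (18) fails here, because a log-likelihood ratio designed for $\vartheta$ has negative mean under $-\vartheta$.

**Example 2 (Dual stochastic boundedness with linear delay).** Let $J=1$ and $\mathcal P_0=\{\mathcal N(0,1)\}$, and let $\mathcal P_1$ consist of
$$\nu_t=(1-1/t)\,\mathcal N(0,1)+(1/t)\,\mathcal N(t,1),\qquad t\ge1.$$
The log-likelihood ratio $y-1/2$ has mean $1/2$ under every $\nu_t$. The sets are therefore dually stochastically bounded by $\mathcal N(0,1)$ and $\nu_1=\mathcal N(1,1)$, with $\tilde D=1/2$. However, $D_b(\nu_t\|\mathcal N(0,1))\le2b/t$, so $I_*=\underline D_*=0$. By Theorem 4, the minimax delay is of order $\gamma$ rather than $2\log\gamma$.

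**Example 3 (Each inequality in $I_\circ\le I_*\le\underline D_*$ can be strict).** The construction is related to the gap examples in [12], [13] and [22]. Let $U_2,U_3,\dots$ enumerate the subsets of $[0,1]$ that are unions of half of the dyadic intervals of some level. Let $\mu_l$ have an atom of mass $1/2$ at the point $l$, density $3/4$ on $U_l$, and density $1/4$ on $[0,1]\setminus U_l$. Put $\mathcal B=\{\mu_l:l\ge2\}$, and let $\upsilon$ be uniform on $[0,1]$.

The laws of the likelihood ratio between $\upsilon$ and $\mu_l$ do not depend on $l$. Hence
$$\underline D(\{\upsilon\}\|\mathcal B)=D(\upsilon\|\mu_l)=\log(4/\sqrt3).$$
Average the density of $\mu_l^n$ on $[0,1]^n$ over the sets of one level. As the level increases, the average tends to $2^{-n}$ almost everywhere. Thus $\sup_l\mu_l^n(A)\ge2^{-n}\upsilon^n(A)$ for every $A$, with equality for $A=[0,1]^n$. Lemma 1 gives $I(\{\upsilon\}\|\mathcal B)=\log2$. Testing for an observation outside $[0,1]$ gives $I(\mathcal B\|\{\upsilon\})=\infty$.

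First take $\mathcal P_0=\{\delta_{-1}\}$, $\mathcal P_1=\{\upsilon\}$ and $\mathcal P_2=\mathcal B$. Then
$$I_*=\log2<\log(4/\sqrt3)=\underline D_*.$$
The robust problem is harder than every problem with known distributions drawn from the sets, so no distributions are least favourable.

Next take $J=1$, $\mathcal P_0=\mathcal B$ and $\mathcal P_1=\{\upsilon\}$. Set $\sigma=1$ and $G=\infty$. If $Y_1=l\ge2$, let $A$ be a likelihood ratio test satisfying (5) for $\upsilon$ against $\mu_l$. For any $a<\log(4/\sqrt3)$, one large $n$ serves all $l$. Otherwise let $A=\mathcal Y^n$. Then $\sigma_\upsilon=1$, and the left side of (7) is at least $e^{na}/2$. With Proposition 1, this gives
$$I_\circ=\log2<\log(4/\sqrt3)=I_*.$$
The same two sets thus yield different constants for detection and for isolation, and $K$ cannot be replaced by $\min_jI_{0j}$ in (8).

## VI. Conclusion

We determined the limit of $V(\gamma)/\log\gamma$ for robust quickest change diagnosis with arbitrary uncertainty sets, and did the same under error constraints that hold at every change-time. Block CUSUM algorithms attain both limits. For general sets the constants are suprema over block lengths and may be hard to compute, but in the cases of Corollary 1 they reduce to a divergence of one observation. When $I_*=\infty$, our results give only $V(\gamma)=o(\log\gamma)$. The exact order in that case, and the block lengths needed at moderate $\gamma$, remain to be studied.

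## References

[1] T. L. Molloy, "Misspecified and asymptotically minimax robust quickest change diagnosis," *IEEE Trans. Autom. Control*, vol. 66, pp. 857–864, 2021.

[2] I. V. Nikiforov, "A generalized change detection problem," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] T. Oskiper and H. V. Poor, "Online activity detection in a multiuser environment using the matrix CUSUM algorithm," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] T. L. Lai, "Sequential multiple hypothesis testing and efficient fault detection-isolation in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[6] I. V. Nikiforov, "A lower bound for the detection/isolation delay in a class of sequential tests," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] A. Warner and G. Fellouris, "Sequential change diagnosis revisited and the Adaptive Matrix CuSum," arXiv:2211.12980, 2022.

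[8] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] T. L. Molloy and J. J. Ford, "Misspecified and asymptotically minimax robust quickest change detection," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[10] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

[11] A. Ram and A. Ramdas, "The optimal betting wealth growth rate," arXiv:2604.25280, 2026.

[12] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[13] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[14] P. Grünwald, R. de Heide, and W. M. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[15] A. Ram, M. Larsson, J. Ruf, and A. Ramdas, "Strong duality for the GROW criterion," arXiv:2606.24768, 2026.

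[16] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[17] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, 1965.

[18] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[19] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[20] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[21] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[22] M. Mosonyi, Z. Szilágyi, and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," arXiv:2011.04645, 2020.
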